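# Federated Adapter Tuning Beyond the Top Singular Value: Round Complexity from the Full Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients that fine-tune a compressed foundation model train a small core between two frozen SVD factors. The convergence theorem of Zhu et al. charges every direction of this core with the largest curvature, as do the best general bounds for federated non-convex optimization. We show that this charge is avoidable under the same assumptions. Let $\ell_1\ge\ell_2\ge\cdots$ be the curvature bounds induced by the factors. We give a solver whose guarantee has no heterogeneity term and whose leading $T^{-1/2}$ term contains $\ell_3$ instead of $\ell_1$, up to powers of $\log(\ell_1/\ell_3)$. For a plain SVD, this replaces $\lambda_1^2$ by $\lambda_1\lambda_2$. The solver also turns local computation into fewer rounds, however different the clients are. We then prove a lower bound for all randomized federated algorithms at fixed rank. For regularly decaying spectra the bounds agree up to constants: if a round can supply $N$ accurate gradients, the optimal number of rounds is governed by $\ell_{\lceil\log(2+N)\rceil}$.

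## I. Introduction

Compression lets institutions with small memory budgets help fine-tune a foundation model. In the FedSLM framework of Zhu et al. [1], a layer is written as $\mathbf U\boldsymbol\Sigma\mathbf V$, with $\mathbf U,\mathbf V$ frozen. Stage 1 trains the $r\times r$ core $\boldsymbol\Sigma$ by federated averaging (FedAvg) [2].

The main convergence result of that paper, its Theorem 1, bounds the mean squared gradient after $T$ rounds of $E$ local steps by

$$
O\Big(\frac{L_{\rm eff}\Delta+\sigma^2}{\sqrt{ET}}\Big)+O\Big(\frac{E(\sigma^2+EG^2)}{T}\Big)+2G^2. \tag{1}
$$

Here $\Delta$ is the initial gap, $\sigma^2$ the gradient variance and $G$ the heterogeneity. The constant $L_{\rm eff}=L\lambda_1^2\kappa(\mathbf S)^2$ combines the smoothness of the loss, the top singular value of the layer and the condition number of a scaling matrix. It is presented in [1] as the exact cost of training through the factors.

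Known methods already remove the terms in $G$. With $M$ clients, minibatch SGD [3] and SCAFFOLD [4] reach mean squared gradient $\epsilon^2$ in

$$
O\Big(\frac{\ell_1\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{ME\epsilon^2}\Big)\Big) \tag{2}
$$

rounds, where $\ell_1=L\|\mathbf U\|_2^2\|\mathbf V\|_2^2\le L_{\rm eff}$. To our knowledge, (2) is the best published guarantee under the assumptions of [1] when heterogeneity is not negligible. It is our baseline.

Two weaknesses remain in (2). A single large singular value sets the cost of the whole problem. Also, local computation stops helping once it suffices to estimate one gradient. We address both by searching the few stiff directions in parallel and taking long gradient steps in the others.

We make three contributions.

- **A faster Stage 1.** Theorem 1 gives a family of bounds that contains (2) and improves each of its two terms. It needs no heterogeneity bound and no higher-order smoothness.
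- **A lower bound on rounds.** Theorem 2 applies to every randomized algorithm, with adaptive local steps and unrestricted messages. It holds for any prescribed factors of rank at least four.
- **The optimal round complexity.** For regularly decaying spectra, including power laws, Theorem 3 determines the minimax number of rounds up to constants.

## II. Background and Related Work

We group earlier results by the structure they exploit.

### A. Local-Update Methods

Analyses of FedAvg without an error floor appear in [4], [5]. Sharper rates for local methods are known under third-order smoothness [6], weak convexity [7], or similarity of client Hessians [7]–[9]. None of these properties is assumed in [1].

### B. Anisotropic Smoothness

Direction-dependent curvature improves the analysis of stochastic methods when the distribution of noise across directions is also controlled [10], [11]. Here all the noise may lie in the stiffest direction, so those gains are unavailable.

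### C. Stationary Points in Low Dimension

Grid and trapping methods can beat gradient descent in low dimension [12]–[14], also when only exact gradients are available [15]. The closest work on rounds is by Zhou et al. [16]. They give few-round algorithms in constant dimension, and show that polynomially many parallel queries do not help when the dimension is polynomial in $1/\epsilon$. Our results locate the transition between these two behaviours in terms of the spectrum, for noisy and heterogeneous clients. Minimizing over a ball is a classical trust-region idea, studied as an oracle in [17].

### D. Lower Bounds

Arjevani et al. [18] amplify a hard chain by revealing each link with small probability. Arjevani and Shamir [19] and Patel et al. [20] divide a chain between machines. These constructions need a dimension that grows with $1/\epsilon$. Two recent papers prove that gradient descent is query-optimal in fixed dimension [21], [22], the second through a hierarchy of hidden rooms. Our instance uses rare revelation, divided links and nested rooms. What it adds is a bound on rounds that survives many adaptive local queries.

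## III. Proposed Method

We identify cores with vectors in $\mathbb R^d$, $d=r^2$, so $\|\cdot\|$ is the Frobenius norm. The letter $C$ denotes an absolute constant that may change between occurrences.

### A. Problem Formulation

As in [1], fix one layer and one compression group. The factors have full rank $r\ge2$. Client $c$ has weight $\pi_c$, the weights sum to one, and

$$
f_c(\boldsymbol\Sigma)=\mathcal L_c(\mathbf U\boldsymbol\Sigma\mathbf V),\qquad f=\sum_c\pi_cf_c,\qquad M=\Big(\sum_c\pi_c^2\Big)^{-1}.
$$

For equal weights, $M$ is the number of clients. The initial core $x_0$ satisfies $f(x_0)-\inf f\le\Delta$. We seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. The quantity in (1) is this criterion for a uniformly chosen iterate.

**Definition 1 (Curvature spectrum).** Let $\mathcal A\boldsymbol\Sigma=\mathbf U\boldsymbol\Sigma\mathbf V$. We write $\ell_1\ge\cdots\ge\ell_d>0$ for the eigenvalues of $L\mathcal A^*\mathcal A$, and use its eigenvectors as coordinate axes.

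For the plain SVD split of [1], the $\ell_i$ are the sorted products $L\lambda_a\lambda_b$. In that case $\ell_1=L_{\rm eff}$ and $\ell_2=\ell_3=L\lambda_1\lambda_2$.

***Communication model.*** In a round, each client makes at most $E$ stochastic gradient queries to its own loss. A query may depend on shared randomness, on all answers from earlier rounds, and on that client's answers in the current round. Our solver uses only *group queries*: all clients query the same point, and the server averages the answers with weights $\pi_c$.

### B. Ball Steps

Choose a *level* $\ell\in(0,\ell_1]$ and put

$$
n=\ell_1/\ell,\qquad J=\lceil\log_2(2n)\rceil,\qquad s_0=\epsilon/\ell .
$$

The *stiff subspace* $X_\ell$ is spanned by the first $\max\{2,\#\{i:\ell_i>160\ell\}\}$ axes.

Let $X$ be $X_\ell$ or $\mathbb R^d$. The routine $\mathtt{Step}_X(x,s,\eta)$ uses one batch of group queries to build a continuous model $\hat f(h)$ of $f(x+h)-f(x)$ on the ball $\{h\in X:\|h\|\le s\}$. The model has uniform error of order $\eta s$ and is constructed in Lemma 3. The routine returns a new point and an estimated slope:

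$$
x^+=x+\arg\min\hat f,\qquad \hat\gamma=\big(\hat f(0)-\min\hat f\big)/s\ \ge0 .
$$

### C. Refinement

A point can nearly minimize $f$ on a ball and still have a large gradient in a stiff direction. The routine $\mathtt{Refine}_X(x)$ corrects this.

Set $y_0=x$. For $j=1,\dots,J$, take two consecutive ball steps $y_{j-1}\to y'\to y''$ with

$$
s_j=2^{-j}s_0,\qquad \eta_j=\epsilon\max\{2^{-j},1/J\}.
$$

Let $y_j$ be whichever of $y_{j-1},y'$ had the smaller estimated slope. Return $y_J$.

### D. Two Schedules

**Algorithm 1.** Set $K=2\lceil\ell\Delta/\epsilon^2\rceil$ and run one of the following.

*Schedule A (refine once), with $X=\mathbb R^d$.*

1. For $t=0,\dots,K-1$, let $(x_{t+1},a_t)=\mathtt{Step}_X(x_t,s_0,\epsilon)$.
2. Draw $t^*$ uniformly from the $K/2$ indices with smallest $a_t$.
3. Output $\mathtt{Refine}_X(x_{t^*})$.

*Schedule B (refine every iterate), with $X=X_\ell$.*

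1. For $t=0,\dots,K-1$:
   - Compute $(x^+,\hat\gamma)=\mathtt{Step}_X(x_t,s_0,\epsilon)$ and $\tilde x_t=\mathtt{Refine}_X(x_t)$.
   - Average $\lceil1+\sigma^2/(M\epsilon^2)\rceil$ group queries at $\tilde x_t$. Let $\hat g$ be the projection of the average onto $X^\perp$.
   - Set $a_t=\max\{\hat\gamma,\|\hat g\|\}$. If $\hat\gamma\ge\|\hat g\|$, set $x_{t+1}=x^+$. Otherwise set $x_{t+1}=\tilde x_t-s_0\hat g/\|\hat g\|$.
2. Draw $t^*$ as in Schedule A and output $\tilde x_{t^*}$.

In Schedule B a client uploads at most one core and $E$ scalars per round. Schedule A may upload one core per query.

## IV. Theoretical Analysis

We give the upper bound, then the lower bound, then the regime in which they meet. Appendix A contains all proofs.

**Assumption 1** (as in [1]).

- **(a)** Each $\mathcal L_c$ has an $L$-Lipschitz gradient.
- **(b)** Stochastic gradients of $f_c$ are unbiased with variance at most $\sigma^2$. As usual, each query uses independent randomness.
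- **(c)** $\sum_c\pi_c\|\nabla f_c(x)-\nabla f(x)\|^2\le G^2$ for all $x$.

### A. Convergence Analysis

The cost of searching above level $\ell$ is measured by

$$
\Pi=\prod_{i\ge3}\max\big\{1,\sqrt{\ell_i/\ell}\big\},\qquad \Psi=J^4\,\Pi\log(en\Pi).
$$

**Theorem 1 (Stage-1 convergence at any spectral level).** *Let Assumption 1(a),(b) hold, let $\ell\in(0,\ell_1]$, and let $\epsilon^2\le\ell\Delta/J^3$. Run with accuracy parameter $\epsilon/C$, Algorithm 1 returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. Its number of rounds satisfies*

$$
\text{Schedule A:}\qquad T\le C\Big(\frac{\ell\Delta}{\epsilon^2}+\Psi\frac{\ell_1\Delta}{E\epsilon^2}+\Psi\frac{\ell_1\Delta\sigma^2}{ME\epsilon^4}\Big), \tag{3}
$$

$$
\text{Schedule B:}\qquad T\le C\Big(\frac{J\ell\Delta}{\epsilon^2}+\Psi\frac{\ell_1\Delta}{E\epsilon^2}+\Psi\frac{\ell\Delta\sigma^2}{ME\epsilon^4}\Big). \tag{4}
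$$

At $\ell=\ell_1$ we have $J=\Psi=1$, and both bounds reduce to (2). At lower levels, every term proportional to $\ell_1$ is divided by $E$. Taking $\ell=\ell_3$ gives $\Pi=1$, and solving (4) for $\epsilon^2$ gives a direct replacement for (1).

**Corollary 1.** *Let $J=\lceil\log_2(2\ell_1/\ell_3)\rceil$. Within $T$ rounds, Schedule B achieves*

$$
\mathbb E\|\nabla f(\hat x)\|^2\le C\bigg(\sqrt{\frac{J^5\ell_3\Delta\sigma^2}{MET}}+\frac{J\ell_3\Delta}{T}+\frac{J^5\ell_1\Delta}{ET}\bigg), \tag{5}
$$

*provided the right side is at most $\ell_3\Delta/J^3$.*

Since $J^5\ell_3\le C\ell_1$, the leading term is never worse in order than that of (2). Its advantage is unbounded as $\ell_1/\ell_3$ grows.

### B. A Lower Bound for All Algorithms

Define

$$
N=\frac{ME}{M+\sigma^2/\epsilon^2},\qquad N^+=\frac{ME}{1+\sigma^2/\epsilon^2}.
$$

Thus $N$ counts the $\epsilon$-accurate gradients of $f$ that one round can supply, and $N\le N^+\le MN$. For given factors, let $T^*$ be the least number of rounds in which some algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on all instances of Assumption 1 with gap at most $\Delta$.

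**Theorem 2 (Lower bound on rounds).** *There is an absolute $c_0>0$ with the following property. Take $M\ge2$ equally weighted clients and $16\le k\le r^2$, and put $\alpha_k=(1+N^+)^{52/k}$. If $\epsilon^2\le c_0\min\{G^2,\ell_k\Delta\}/\alpha_k$, then*

$$
T^*\ge c_0\,\frac{\ell_k\Delta}{\alpha_k\epsilon^2}\Big(1+\frac1{N^+}\Big). \tag{6}
$$

Our contribution here is the regime $N^+\ge1$, where communication is the bottleneck. A subspace of dimension $O(\log(2+N^+))$ already defeats all local computation, however small $\epsilon$ is.

For $N^+<1$, (6) bounds the total number of queries, in the line of [18], [21], [22]. We include this case to assess Corollary 1. Taking $k=16$ shows that, for $\sigma,G>0$ and large $T$, no algorithm improves on the order $\sqrt{\ell_{16}\Delta\sigma^2/(MET)}$. For a plain SVD with $r\ge9$ we have $\ell_{16}\ge L\lambda_1\lambda_9$. So if $\lambda_2=O(\lambda_9)$, the constant $L\lambda_1\lambda_2$ in (5) is optimal up to powers of $J$, however large $\lambda_1$ is.

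### C. Optimal Round Complexity

**Theorem 3 (Regular spectra).** *Take $M\ge2$ equally weighted clients, and suppose $k_\epsilon=\lceil\log(2+N)\rceil$ is at most $r^2/16$. Assume that for some $\beta\ge1$,*

$$
\ell_i\le\beta\ell_{2i}\quad(i\le8k_\epsilon),\qquad M\le\max\{(2+N)^\beta,\sigma^2/\epsilon^2\}.
$$

*If $\epsilon^2\le c_\beta\min\{G^2,\ell_{k_\epsilon}\Delta/\log^3(2k_\epsilon)\}$, then*

$$
T^*=\Theta\Big(\frac{\ell_{k_\epsilon}\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{ME\epsilon^2}\Big)\Big), \tag{7}
$$

*and Schedule A attains this order. The constant $c_\beta>0$ and the implied constants depend only on $\beta$.*

Consider a plain SVD with $\lambda_a=\lambda_1a^{-p}$. The number of pairs with $ab\le x$ is $\Theta(x\log 2x)$, so $\ell_i=\Theta_p\big(L_{\rm eff}(\log(2i)/i)^p\big)$ for $i\le r$. For $N\ge16$ and $r\ge16k_\epsilon$, (7) becomes

$$
T^*=\Theta\Big(\frac{L_{\rm eff}\Delta}{\epsilon^2}\Big(\frac{\log\log N}{\log N}\Big)^{p}\Big).
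$$

Outliers allow larger gains. If $k\ge2$ and $\ell\ge\ell_{k+1}$, then $n\Pi\le n^{k/2}$. A budget $N$ of order $n^{k/2}$, up to logarithmic factors, then cuts the rounds in (2) by a factor of order $n$. When $k\ge16$ and $\ell_1=O(\ell_k)$, Theorem 2 shows that the exponent must be linear in $k$.

## V. Conclusion and Future Work

The cost of training between frozen factors depends on their whole spectrum and on the local budget. We improved both terms of the best known Stage-1 bound, and found the optimal number of rounds for regular spectra.

The upper bounds concern a new solver, not FedAvg itself. They count rounds and gradient queries, and do not count the server's cost of minimizing the model. We report no experiments. For spectra with isolated outliers, the exponents $2/k$ and $52/k$ do not match, and the best leading stochastic constant for an arbitrary spectrum remains open.

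## References

[1] S. Zhu et al., "Federated foundation models fine-tuning with heterogeneous compressed clients," arXiv:2607.29071.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," SIAM J. Optim., 2013.

[4] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[5] A. Koloskova et al., "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[6] M. Glasgow, H. Yuan and T. Ma, "Sharp bounds for federated averaging (Local SGD) and continuous perspective," AISTATS, 2022.

[7] R. Luo et al., "Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis," AISTATS, 2025.

[8] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity," arXiv:2607.14731.

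[9] Z. Tovmasyan et al., "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663.

[10] Y. Liu, R. Pan and T. Zhang, "AdaGrad under anisotropic smoothness," arXiv:2406.15244.

[11] A. Tyurin et al., "LongTails: Automated research in optimization," arXiv:2611.13872.

[12] S. Vavasis, "Black-box complexity of local minimization," SIAM J. Optim., 1993.

[13] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," COLT, 2020.

[14] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," COLT, 2023.

[15] H. Zhou, M. Sugiyama and T. Suzuki, "Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds," arXiv:2610.02791.

[16] H. Zhou, A. Han, A. Takeda and M. Sugiyama, "The adaptive complexity of finding a stationary point," COLT, 2025.

[17] Y. Carmon et al., "Acceleration with a ball optimization oracle," NeurIPS, 2020.

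[18] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

[19] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[20] K. K. Patel et al., "Towards optimal communication complexity in distributed non-convex optimization," NeurIPS, 2022.

[21] "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[22] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[23] D. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017, Ch. 9.

[24] P. Barooah and J. Hespanha, "Estimation on graphs from relative measurements," IEEE Control Syst. Mag., 2007.

[25] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

## Appendix A. Proofs and Supporting Lemmas

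### A. Mathematical Preliminaries

Assumption 1(a) implies that $\nabla f$ is $\ell_1$-Lipschitz and that

$$
|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le\tfrac L2\|\mathcal Ah\|^2=\tfrac12\sum_i\ell_ih_i^2. \tag{8}
$$

A group query is unbiased with variance at most $v=\sigma^2/M$.

To *measure* a segment $[z,z+h]$, make a group query at a uniform point of it and take the inner product with $h$. The result has mean $f(z+h)-f(z)$ and variance at most

$$
v\|h\|^2+\ell_1^2\|h\|^4. \tag{9}
$$

The next two lemmas are standard. The first is the Pólya urn bound on the resistance of a square grid [23], which we use to combine noisy differences as in [24]. The second is the robust selection rule of [25].

**Lemma 1.** *In the grid $\{0,\dots,2q\}^2$, each node is joined to $(0,0)$ by a unit flow $(\vartheta_e)$ with $\sum_e\vartheta_e^2\le C\log(2q)$.*

*Proof.* From $(i,j)$, step right with probability $(i+1)/(i+j+2)$ and up otherwise. By induction, this walk is uniform on each diagonal $i+j=p$. The edges leaving that diagonal carry total probability one, and each carries at most $1/(p+1)$. Their squares therefore sum to at most $1/(p+1)$.

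Reflecting the flow in the middle diagonal joins opposite corners of any subsquare with energy $O(\log 2q)$. If $i+j$ is even, two such flows reach $(i,j)$ through $(\frac{i+j}2,\frac{i+j}2)$. One more edge handles odd $i+j$. ∎

**Lemma 2.** *Suppose each of $W$ scalars or vectors has $\mu$ independent estimates with mean squared error at most one, where $\mu\ge\max\{3,\log_2W\}$ is odd. One can select an estimate of each so that the largest error $Z$ satisfies $\mathbb EZ^2\le C$.*

*Proof.* Among balls centred at an estimate and containing a majority of the estimates, take the smallest and select its centre. If a majority lie within $4t$ of the truth, this ball has radius at most $8t$ and contains one of them. The error is then at most $12t$.

For $t\ge1$, Chebyshev's inequality shows that the majority condition fails with probability at most $2^\mu(4t)^{-\mu}$. A union bound gives $\Pr(Z>12t)\le t^{-3}$. ∎

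### B. Proofs for Convergence Analysis

#### 1) Supporting lemmas

**Lemma 3 (Local model).** *Let $\eta\ge\ell s$ and $\bar\Pi=J\Pi\log(en\Pi)$. For any $x$, one non-adaptive batch of group queries yields a continuous $\hat f$ with*

$$
\sup_{h\in X,\ \|h\|\le s}|\hat f(h)-f(x+h)+f(x)|\le\xi\eta s/2,\qquad\mathbb E\xi^2\le C.
$$

*The batch has size at most $C\bar\Pi(n+v/\eta^2)$ if $X=X_\ell$, and at most $C\bar\Pi n(1+v/\eta^2)$ if $X=\mathbb R^d$.*

*Proof.* **The grid.** Let $k=\dim X_\ell$ and $q=\lceil\sqrt n\rceil$. Use the meshes

$$
\delta_1=\delta_2=s/q,\qquad \delta_i=s\sqrt{\frac{160\ell}{(k-2)\ell_i}}\quad(3\le i\le k).
$$

Then $\sum_{i\ge3}\delta_i^2\le s^2$ and $\sum_{i\le k}\ell_i\delta_i^2\le162\ell s^2$. A *node* is a point $u\in\prod_i\delta_i\mathbb Z$ with $|u_1|,|u_2|\le s$ and $\|(u_3,\dots,u_k)\|\le2s$. Nodes that share $(u_3,\dots,u_k)$ form a *slice*, which is a square grid.

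If $k=2$ there is one slice. Otherwise the lattice cells of the slices are disjoint and lie in a ball of radius $3s$ in $\mathbb R^{k-2}$. This ball has volume at most $\big(18\pi es^2/(k-2)\big)^{(k-2)/2}$. Dividing by the cell volume and using $18\pi e<160$ shows that there are at most $\Pi$ slices. Hence there are at most $Cn\Pi$ nodes.

**Values at nodes.** Translate the grid by $x$. In each slice, average $b=\lceil J(1+v/(n\eta^2))\rceil$ measurements of every edge. By (9), each average has variance at most

$$
\frac{vs^2/n+\ell^2s^4}{b}\le\frac{\eta^2s^2}{J}.
$$

Weight these independent averages by the flow of Lemma 1. This gives an unbiased estimate of the difference in $f$ between any node and the corner of its slice, with variance at most $C\eta^2s^2$.

The corner is within $3s$ of $x$. Divide the segment between them into $b'=\lceil n+v/\eta^2\rceil$ equal parts and add one measurement of each. The variance is at most

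$$
9s^2v/b'+81\ell_1^2s^4/b'^3\le90\eta^2s^2.
$$

Thus $CJ(n+v/\eta^2)$ queries per slice estimate $f(x+u)-f(x)$ at each node $u$, with mean squared error at most $C\eta^2s^2$.

If $X=\mathbb R^d$, also estimate $\nabla f(x+u)$ at each node by averaging $\lceil1+v/\eta^2\rceil$ queries.

Repeat everything $O(\log(en\Pi))$ times and apply Lemma 2. We obtain values $V(u)$ and gradients $g(u)$ whose largest errors have second moments at most $C\eta^2s^2$ and $C\eta^2$. The batch sizes are as stated.

**Interpolation.** Write $h=u+w$ with $u\in X_\ell$ and $w\perp X_\ell$. Round each coordinate of $u$ independently and without bias to an adjacent multiple of its mesh. The result $U$ is a node. Define

$$
\hat f(h)=\mathbb E_U\big[V(U)+\langle g(U),w\rangle\big],
$$

where the second term is absent if $X=X_\ell$. This function is continuous.

By (8) and unbiasedness, $\mathbb E_Uf(x+U+w)$ is within $81\ell s^2$ of $f(x+h)$. Linearizing in $w$ costs at most $80\ell s^2$, because $\ell_i\le160\ell$ for $i>k$. Since $\ell s^2\le\eta s$, the lemma follows. ∎

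Define the true slope by

$$
\gamma(x,s)=\frac1s\Big(f(x)-\min_{h\in X,\ \|h\|\le s}f(x+h)\Big).
$$

By Lemma 3, every ball step satisfies

$$
|\hat\gamma-\gamma(x,s)|\le\xi\eta,\qquad f(x^+)\le f(x)-s\hat\gamma+\xi\eta s, \tag{10}
$$

with $\mathbb E\xi^2\le C$ conditionally on the past.

**Lemma 4 (Refinement).** *Let $y=\mathtt{Refine}_X(x)$, and let $\nabla_Xf$ be the projection of $\nabla f$ onto $X$. There is $\zeta\ge0$ with $\mathbb E\zeta^2\le C$ such that*

$$
\|\nabla_Xf(y)\|\le\gamma(x,s_0)+\zeta\epsilon,\qquad f(y)\le f(x)+\zeta\epsilon s_0.
$$

*Proof.* We have $\eta_j\ge\ell s_j$, so (10) applies. Let $\xi_j$ be the sum of the two error variables at stage $j$, and let $\hat\gamma,\hat\gamma'$ be the two estimated slopes. Since $\|y''-y_{j-1}\|\le2s_j=s_{j-1}$,

$$
s_j(\hat\gamma+\hat\gamma')-\xi_j\eta_js_j\le f(y_{j-1})-f(y'')\le2s_j\gamma(y_{j-1},s_{j-1}).
$$

Choosing the smaller estimate and using (10) again gives

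$$
\gamma(y_j,s_j)\le\gamma(y_{j-1},s_{j-1})+2\xi_j\eta_j,\qquad f(y_j)\le f(y_{j-1})+\xi_j\eta_js_j.
$$

By (8), $\|\nabla_Xf(y_J)\|\le\gamma(y_J,s_J)+\ell_1s_J/2$, and $\ell_1s_J\le\epsilon$. So both claims hold with $\zeta=1+2\sum_j\xi_j\eta_j/\epsilon$. As $\sum_j\eta_j\le2\epsilon$, Minkowski's inequality gives $\mathbb E\zeta^2\le C$. ∎

**Lemma 5 (Selection).** *Suppose $a_t,\zeta_t\ge0$, $\mathbb E\zeta_t^2\le C$, and*

$$
f(x_{t+1})\le f(x_t)-s_0a_t+\zeta_t\epsilon s_0\qquad(0\le t<K). \tag{11}
$$

*Then the index $t^*$ of Algorithm 1 satisfies $\mathbb Ea_{t^*}^2\le C\epsilon^2$ and $\mathbb E\zeta_{t^*}^2\le C$.*

*Proof.* Sum (11) and use $Ks_0\ge\Delta/\epsilon$. The mean of the $a_t$ is then at most $\epsilon(1+K^{-1}\sum_t\zeta_t)$. Every score in the lower half is at most twice this mean, which proves the first claim. Given the run, each index is drawn with probability at most $2/K$, which proves the second. ∎

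#### 2) Proof of Theorem 1

It suffices to obtain error $C\epsilon^2$ with accuracy parameter $\epsilon$, and then rescale. A batch of $Q$ group queries takes $\lceil Q/E\rceil$ rounds.

*Schedule A.* By (10), inequality (11) holds with $\zeta_t$ equal to the error variable of step $t$. Lemma 4 and (10) give

$$
\|\nabla f(\hat x)\|\le a_{t^*}+(\zeta_{t^*}+\zeta)\epsilon .
$$

Lemma 5 bounds the second moment by $C\epsilon^2$.

There are $K$ batches with $\eta=\epsilon$ and $2J$ batches with $\eta\ge\epsilon/J$. Therefore

$$
T\le C(K+J^3)\Big(1+\frac{\bar\Pi n(1+v/\epsilon^2)}E\Big).
$$

Now (3) follows from $K+J^3\le C\ell\Delta/\epsilon^2$, $\ell n=\ell_1$ and $\bar\Pi\le\Psi$.

*Schedule B.* Write $\xi'\epsilon=\|\hat g-\nabla_{X^\perp}f(\tilde x_t)\|$, so that $\mathbb E\xi'^2\le1$. If the gradient step is taken, (8) gives

$$
f(x_{t+1})\le f(\tilde x_t)-s_0\|\hat g\|+(\xi'+80)\epsilon s_0.
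$$

Let $\zeta_t=\xi+\zeta+\xi'+80$, where $\xi$ comes from (10) and $\zeta$ from Lemma 4. Then (11) holds for either choice of $x_{t+1}$. Moreover,

$$
\|\nabla f(\tilde x_t)\|\le\gamma(x_t,s_0)+\zeta\epsilon+\|\hat g\|+\xi'\epsilon\le2a_t+\zeta_t\epsilon .
$$

Lemma 5 again gives error $C\epsilon^2$.

Each iteration uses $2J+2$ batches, of total size at most

$$
CJ\bar\Pi(n+J^2v/\epsilon^2)\le C\Psi(n+v/\epsilon^2).
$$

Multiplying the resulting number of rounds by $K$ proves (4). ∎

### C. Proofs for the Lower Bound

The hard loss slopes backwards except along a descending channel, which passes through nested rooms at random positions. Each of the shortest links is visible to only one of two teams of clients, and the teams alternate.

#### 1) Construction

Write points as $(t,y)\in\mathbb R\times\mathbb R^m$, where $m=k-1\ge15$, and call $t$ *time*. Let $\chi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. The *bump* with centre $o$ and width $\omega$ is

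$$
\phi[o;\omega](y)=1-\chi\big(2\|y-o\|/\omega-1\big).
$$

It equals $1$ within distance $\omega/2$ of $o$ and $0$ beyond distance $\omega$. Where its value lies in $[1/4,3/4]$, its gradient has norm at least $2/\omega$.

Take scales $\theta_0,\dots,\theta_I$ with $\theta_j=\theta_{j-1}^{6/5}$ and $\theta_0\ge C_0$, a large absolute constant. Set

$$
w_j=\theta_j^{1/2},\qquad \rho_j=\theta_j^{41/50},\qquad B_j=\lfloor\theta_j/\theta_{j-1}\rfloor,
$$

$$
\tau_0=12\rho_0,\qquad \tau_j=B_j(10\rho_j+3\rho_{j-1}+\tau_{j-1})+10\rho_j.
$$

For large $C_0$,

$$
2w_{j-1}\le w_j\le\rho_{j-1}\le\rho_j/5,\qquad 10\rho_j\le\tau_j\le\theta_j,\qquad \prod_{i>j}B_i\ge\frac{\theta_I}{2\theta_j}. \tag{12}
$$

The upper bound on $\tau_j$ follows by summing $\tau_j/\theta_j\le\tau_{j-1}/\theta_{j-1}+23\theta_j^{-1/75}$.

A *block of level $j$* is a random function $H$ on $[0,\tau_j]\times\mathbb R^m$. It has an *exit* $z$, uniform in the ball of radius $\rho_j$. Put $A(t)=\tau_j+2t$. Time is divided into phases. Within a phase, $\chi$ is evaluated at the elapsed fraction of the phase, and $a\to a'$ means $(1-\chi)a+\chi a'$.

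A block of level $0$, called a *leaf*, has three phases of equal length. In these, $H$ equals

$$
A\phi[0;w_0],\qquad A\phi[0\to z;w_0],\qquad A\phi[z;w_0].
$$

For $j\ge1$, draw centres $o_1,\dots,o_{B_j}$ uniformly in the ball of radius $\rho_j$. Draw blocks $H_b$ of level $j-1$, with exits $z_b$. All draws are independent. Put $\bar z_0=0$ and $\bar z_b=o_b+z_b$. For each $b=1,\dots,B_j$ in turn, use the five phases below. Here $t_b$ is the start of the Room phase and $D=A(t_b)-\tau_{j-1}$.

| Phase | Length | $H$ |
|---|---|---|
| Move | $10\rho_j$ | $A\phi[\bar z_{b-1}\to o_b;w_j]$ |
| Open | $\rho_{j-1}$ | $D\phi[o_b;w_j\to4\rho_{j-1}]+(A-D)\phi[o_b;w_j\to w_{j-1}]$ |
| Room | $\tau_{j-1}$ | $D\phi[o_b;4\rho_{j-1}]+H_b(t-t_b,y-o_b)$ |
| Close | $\rho_{j-1}$ | $(1-\chi)D\phi[o_b;4\rho_{j-1}]+\chi D\phi[\bar z_b;w_j]+(A-D)\phi[\bar z_b;w_{j-1}]$ |
| Merge | $\rho_{j-1}$ | $D\phi[\bar z_b;w_j]+(A-D)\phi[\bar z_b;w_{j-1}\to w_j]$ |

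A final Move from $\bar z_{B_j}$ to $z$ ends the block.

We call the random centres and exits *offsets*. After the recursion is expanded, each weighted bump, restricted to its phase, is a *term*. Phases are half-open intervals.

**Lemma 6.** *Every block has a $C$-Lipschitz gradient and satisfies $\|\nabla(t-H)\|\ge1/14$. At each point at most three terms have nonzero gradient. A term of level $j$ and current width $\omega$ has gradient norm at most $C\theta_j/\omega$.*

*Proof.* **Smoothness.** Since $\chi'(0)=\chi'(1)=0$, the values and first derivatives agree between consecutive phases. At the two ends of a Room phase this uses $A-D=\tau_{j-1}+2(t-t_b)$.

By (12), $0\le D\le3\theta_j$, and $8\rho_{j-1}\le A-D\le4\theta_{j-1}$ from Open through Merge. So each term $a(t)\phi[o(t);\omega(t)]$ of level $j$ satisfies

$$
0\le a\le4\min\{\theta_j,\omega^2\},\qquad |a'|\le C\min\{\theta_j/\omega,\omega\},\qquad |a''|\le C,
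$$

$$
\|o'\|+|\omega'|\le6,\qquad \|o''\|+|\omega''|\le C/\omega .
$$

By the chain rule, its gradient is at most $C\theta_j/\omega$ and its Hessian is at most $C$ almost everywhere.

All terms of a level-$j$ block are supported in $\|y\|<2\rho_j$. Each inner block therefore lies where its room bump is constant. So at most three terms are not locally constant at any point, and the Hessian bound does not grow with the number of levels.

**Gradient lower bound.** In a leaf, Move, Open or Merge phase, the bumps are concentric, so their $y$-gradients point in the same direction. Exactly one bump $\phi_*$ has a varying amplitude. That amplitude has derivative $2$ and is at least the width of $\phi_*$. Hence

$$
|\partial_tH-2\phi_*|\le6\|\nabla_yH\|.
$$

If $\|\nabla(t-H)\|<1/14$, this gives $|1-2\phi_*|<1/2$. But then $\|\nabla_yH\|\ge2$, a contradiction.

In a Room phase, induction applies where $\|y-o_b\|\le2\rho_{j-1}$. Elsewhere $\partial_tH=0$.

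In a Close phase, the first two terms sum to the constant $D$ on the support of the third, so the concentric argument applies there. Off that support $\partial_tH\le0$, because $\phi[\bar z_b;w_j]\le\phi[o_b;4\rho_{j-1}]$. ∎

Now take a block of level $I$ and drop the index from $\tau_I,\rho_I,w_I$. Extend $H$ to all times:

- For $t\ge\tau$, let $H=a(t)\phi[z;w]$, with $a(\tau)=3\tau$ and $a'(t)=2(1+\tau-t)_+$. This counts as one more term of level $I$.
- For $t\le0$, let $H=a(t)\phi[0;w]$, with $a(0)=\tau$ and $a'(t)=2\min\{1,(t+3\rho+1)_+\}$. Then $a\ge w$.

With $\psi(u)=\int_0^u\chi$, define

$$
F(t,y)=t-H(t,y)+2\psi\big(\sqrt{1+\|y\|^2}-t-2\rho-1\big).
$$

**Lemma 7.** *$F$ has a $C$-Lipschitz gradient and $F(0)-\inf F\le3\theta_I$. If $\|y-z\|\ge w$, then $\|\nabla F(t,y)\|\ge1/14$.*

*Proof.* The extensions match $H$ to first order and have bounded second derivatives, as does the last summand of $F$. Since $\psi(u)\ge(u-1)_+$ and $H\le3\tau+1$, we have $F\ge-3\tau-2\rho-2$. Together with $F(0)=-\tau$, this bounds the gap.

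Let $u\in[0,1]$ be the value of $\psi'$ at the point.

Suppose $t\ge0$. If $u=0$, use Lemma 6 for $t\le\tau$, and $\partial_tF=1$ for $t>\tau$. If $u>0$, then $\|y\|>2\rho$ and $H$ vanishes nearby. So $\|\nabla F\|\ge\max\{|1-2u|,u\}\ge1/3$.

Suppose $t<0$, and write $\phi=\phi[0;w]$. Then $\partial_tF=1-2u-a'\phi$, and either $a'=2$ or $u=1$. For $\|y\|\le w/2$ this gives $\partial_tF\le-1$. For $\|y\|>w/2$ both $y$-gradients point outwards, so $\|\nabla_yF\|\ge u+a\|\nabla\phi\|$. A gradient below $1/14$ would force $u<1/14$, hence $a'=2$ and $|1-2\phi|<1/2$. Then $a\|\nabla\phi\|\ge2$, a contradiction. ∎

#### 2) Clients and oracles

Split the clients into two teams, each of weight at least $1/3$. Number the leaves $1,\dots,P$ in time order, and let the teams *own* them alternately. On each leaf, let the cutoff $\varsigma(t)$ equal $\chi$, $1$ and $1-\chi$ in the three phases.

To obtain $F_c$ from $F$, multiply the terms of each leaf by

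- $1-\varsigma$, if $c$ is not an owner of the leaf;
- $1+\varsigma\pi_{\rm other}/\pi_{\rm own}$, if $c$ is an owner, where the ratio is that of the team weights.

The $F_c$ average to $F$. Their gradients are $C_1$-Lipschitz for an absolute $C_1$, and their terms obey the gradient bound of Lemma 6 with a larger constant. Also $\|\nabla F_c-\nabla F\|^2\le C\theta_0$. A non-owner sees nothing of the middle phase of a leaf.

Fix $\bar\sigma\ge0$. At a query, each term of $F_c$ with gradient $g\ne0$ independently *fires* with probability

$$
p=\frac{\|g\|^2}{\|g\|^2+\bar\sigma^2}.
$$

The oracle replaces $g$ by $g/p$ if the term fires and by zero otherwise. The rest of $F_c$ involves no offsets and is differentiated exactly. This oracle is unbiased with variance at most $3\bar\sigma^2$.

Order the offsets by the time at which the channel moves towards them. Fix a leaf $\nu$. An offset is *$\nu$-late* if it is the exit of that leaf or comes later. A term is $\nu$-late if its formula, in global coordinates, involves a $\nu$-late offset. Such terms occur only from the middle phase of leaf $\nu$ onwards.

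Let $\mathcal B_0\subset\cdots\subset\mathcal B_I$ be the time intervals of the blocks containing leaf $\nu$. Enlarge $\mathcal B_I$ to $\mathbb R$ and set $\mathcal B_{-1}=\emptyset$.

**Lemma 8.** *Condition on all offsets that are not $\nu$-late. At a fixed point with $t\in\mathcal B_j\setminus\mathcal B_{j-1}$, a $\nu$-late term fires with probability at most*

$$
p_j=\frac{C^m\theta_j^{-1-m/40}}{1+\bar\sigma^2}.
$$

*The only exception is a query by an owner in the middle phase of leaf $\nu$, where the probability is at most $C\theta_0/(1+\bar\sigma^2)$.*

*Proof.* A term of level $i$ and width $\omega$ fires with probability at most $C(\theta_i/\omega)^2/(1+\bar\sigma^2)$, and only on its support. This gives the exceptional bound.

Suppose its centre is uniform in a ball of radius $\varrho$, given all offsets but one. Then the point lies in its support with probability at most $(\omega/\varrho)^m$. So it fires with probability at most

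$$
C\theta_i^2\omega^{m-2}\varrho^{-m}/(1+\bar\sigma^2). \tag{13}
$$

There are three cases.

1. *The last phase of the leaf, or $t\ge\tau$.* Here $\omega=w_j$ and $\varrho=\rho_j$. The numerator of (13) is $C\theta_j^{1-8m/25}$.
2. *The Close or Merge phase just after $\mathcal B_{j-1}$, or a later Move of level $j$.* Late terms have $\omega\le w_j$. Their centres contain a late offset of radius at least $\rho_{j-1}$ with coefficient at least $1/2$. Indeed, a Move interpolates between two points that contain distinct late offsets. The numerators sum to at most $C^m\theta_j^{1-11m/60}$.
3. *The Open, Room, Close or Merge phase of a later room of level $j$.* All late terms are translated by the centre of that room, so $\varrho=\rho_j$. They have $\omega\le4\rho_{j-1}$, and there are at most three at each level $i\le j$. The numerators sum to at most $C^m\theta_j^{19/30-41m/300}$.

For $m\ge15$, all three exponents are at most $-1-m/40$. ∎

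**Lemma 9.** *Let $\bar N=ME/(1+\bar\sigma^2)$ and $\theta_*=C_0(1+\bar N)^{40/m}$, and suppose $\theta_*\le\theta_0\le\theta_*^{6/5}$. There is an absolute $c_1>0$ such that, if*

$$
T\le c_1\frac{\theta_I}{\theta_0}\Big(1+\frac1{\bar N}\Big),
$$

*the output of any algorithm has $\|\nabla F\|\ge1/14$ with probability at least $7/8$.*

*Proof.* Generate the firings from independent uniform variables, one for each query slot and term. Order the slots by round, then local step, then client. Let $R_\nu$ be the first round in which a $\nu$-late term fires, or $\infty$ if none does. Then $R_1\le\cdots\le R_P$.

The *$\nu$-muted run* uses the same randomness but never lets a $\nu$-late term fire. It is independent of the $\nu$-late offsets and of the uniform variables of the $\nu$-late terms.

Choose $\nu$ uniformly, independently of the real run. By (12), the expected number of real queries in $\mathcal B_j$ is at most $2MET\theta_j/\theta_I$. Put

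$$
q_j=2^{j+9}MET\,\theta_j/\theta_I .
$$

By Markov's inequality, all these counts are at most their $q_j$, except with probability $2^{-7}$.

Let $\kappa=\bar NT/\theta_I$, so that $\kappa\le1+\bar N$. Since $\theta_0\ge\theta_*$, a large $C_0$ gives

$$
\sum_jq_jp_j=\kappa\sum_j2^{j+9}C^m\theta_j^{-m/40}\le2^{10}\big(CC_0^{-1/40}\big)^m\le2^{-7}. \tag{14}
$$

**Case $\bar N\ge1$.** Let $\mathcal E_\nu$ be the event that $R_\nu<\infty$ and a $\nu$-late term fires in round $R_\nu$ for a non-owner of leaf $\nu$.

Consider the first such query. The real and muted runs agree before round $R_\nu$, and clients do not communicate within a round. So this query and all earlier non-owner queries are the same in both runs.

If the counts are within their bounds, the query is therefore, for some $j$, among the first $q_j$ non-owner queries of the muted run in $\mathcal B_j\setminus\mathcal B_{j-1}$. Those queries are independent of the late randomness. Lemma 8 and (14) now give

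$$
\frac1P\sum_\nu\Pr(\mathcal E_\nu)\le2^{-6}.
$$

Suppose $R_\nu=R_{\nu+1}<\infty$. In that round, a term that is late for both leaves fires for some client. The client is a non-owner of one of the two leaves, so $\mathcal E_\nu$ or $\mathcal E_{\nu+1}$ occurs.

For $c_1\le1/8$, (12) gives $T\le P/2$. If $R_P<\infty$, there are at least $P-T\ge P/2$ such ties, so at least $P/4$ of the events occur. Markov's inequality gives $\Pr(R_P<\infty)\le1/16$.

**Case $\bar N<1$.** Now $\theta_0$ is bounded by an absolute constant, and $\kappa\le2c_1/\theta_0$. Apply the same comparison to the first $\nu$-late firing for any client, counting the queries of all clients. The exceptional queries of Lemma 8 add at most

$$
q_0\,C\theta_0/(1+\bar\sigma^2)\le Cc_1\theta_0 ,
$$

which is at most $2^{-7}$ for small $c_1$. Hence

$$
\Pr(R_P<\infty)\le\frac1P\sum_\nu\Pr(R_\nu<\infty)\le3\cdot2^{-7}\le\frac1{16}.
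$$

**The output.** If $R_P=\infty$, the output equals that of the $P$-muted run. The latter is independent of the top exit $z$. Its $y$-component lies within $w$ of $z$ with probability at most $(w/\rho)^m\le1/16$. Lemma 7 completes the proof. ∎

#### 3) Proof of Theorem 2

Put

$$
\bar\epsilon=20\epsilon,\qquad \bar\sigma^2=\frac{\sigma^2}{3\bar\epsilon^2},\qquad \theta_I=\frac{\ell_k\Delta}{3C_1\bar\epsilon^2}.
$$

Then $N^+\le\bar N\le CN^+$. Since $48/m\le52/k$, we have $\theta_*^{6/5}\le C\alpha_k$. For small $c_0$ the hypothesis gives $\theta_I\ge\theta_*$. Choose $I$ so that $\theta_0=\theta_I^{(5/6)^I}$ lies in $[\theta_*,\theta_*^{6/5})$.

Define

$$
f_c(x)=\frac{C_1\bar\epsilon^2}{\ell_k}\,F_c\Big(\frac{\ell_k}{C_1\bar\epsilon}(x-x_0)_{1:k}\Big),
$$

and multiply the oracle answers by $\bar\epsilon$. The gap is at most $\Delta$ and the variance is at most $\sigma^2$. The squared heterogeneity is at most $C\theta_0\epsilon^2\le C\alpha_k\epsilon^2\le G^2$.

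It remains to realize $f_c$ as a loss on weights. Let $\mathbf Y_i$ be the left singular vectors of $\mathcal A$. The map

$$
\mathbf W\mapsto\big(\sqrt{L/\ell_i}\,\langle\mathbf W,\mathbf Y_i\rangle\big)_{i\le k}
$$

sends $\mathcal Ax$ to $x_{1:k}$ and has squared norm $L/\ell_k$. The function $f_c$ is $\ell_k$-smooth and depends only on $x_{1:k}$. Composing the two gives an $L$-smooth $\mathcal L_c$ with $f_c=\mathcal L_c\circ\mathcal A$.

If $T$ is below the right side of (6), Lemma 9 applies and gives

$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\tfrac78(20\epsilon/14)^2>\epsilon^2 .
$$

This expectation averages over the offsets, so the inequality holds for some fixed instance. ∎

### D. Proof of Theorem 3

Constants in this proof may depend on $\beta$.

*Lower bound.* The condition on $M$ gives $1+N^+\le(2+N)^{\beta+1}$. Take $k=16k_\epsilon$ in Theorem 2. Then $\alpha_k=O(1)$ and $\ell_k\ge\beta^{-4}\ell_{k_\epsilon}$. Since $1/N^+\ge\sigma^2/(ME\epsilon^2)$, (6) gives the lower half of (7).

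*Upper bound.* For $i\le k'\le k_\epsilon$, repeated doubling gives $\ell_i\le\beta^{\lceil\log_2(k'/i)\rceil}\ell_{k'}$. These exponents sum to at most $3k'$. At level $\ell=\ell_{k'}$ we therefore have $J=O(\log 2k')$ and $n\Psi\le e^{C_\beta k'}$ for some $C_\beta\ge1$.

Choose $k'=\lceil k_\epsilon/C_\beta\rceil$. Then $n\Psi=O(2+N)$ and $\ell_{k_\epsilon}\le\ell=O(\ell_{k_\epsilon})$. For small $c_\beta$ the condition of Theorem 1 holds, and (3) reads

$$
T\le C\,\frac{\ell\Delta}{\epsilon^2}\Big(1+\frac{n\Psi}{N}\Big)=O\Big(\frac{\ell_{k_\epsilon}\Delta}{\epsilon^2}\Big(1+\frac1N\Big)\Big).
$$

Finally, $1/N=1/E+\sigma^2/(ME\epsilon^2)$, which gives the upper half of (7). ∎
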